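# How many rounds does iterative trend correlation screening need? A sharp square-root law for haplotype blocks without recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Iterative trend correlation screening (ITC-SIS) selects a batch of SNPs, regresses them out of the remaining SNPs, and repeats. It is meant to uncover causal loci that linkage disequilibrium (LD) hides from a marginal ranking. We ask how many rounds this can take.

**Results:** Consider a randomly mating population with independent haplotype blocks and no recombination or recurrent mutation within a block. Suppose that all $s$ causal SNPs are genotyped and every SNP has minor allele frequency at least $\alpha$. We prove that the population version of ITC-SIS reaches the full regression fit within $2(s-1)\sqrt{(1+F)/\alpha}+4s-3$ rounds, where $F\le1$ bounds the excess homozygosity at causal loci in the study. The bound allows any penetrance, any case-control ratio and arbitrarily strong LD. For $F=0$ its leading term, including the constant, is sharp as $\alpha\to0$, uniformly in $s\ge2$ and in the batch size. One recombinant haplotype can destroy the bound. Under additional eigenvalue and signal conditions, which affect the required sample size but not the number of rounds, a thresholded and pruned sample version recovers the causal set exactly.

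**Conclusion:** In this model, the allele frequency filter and the number of causal loci determine the worst-case number of rounds.

**Keywords:** Feature screening, Forward regression, Linkage disequilibrium, Perfect phylogeny, GWAS

## 1 Background

In a genome-wide association study, a non-causal SNP can be more strongly associated with disease than any causal SNP. This happens when it tags several causal variants at once [1, 2], and a larger sample does not remove the problem. Iterative screening [3, 4] responds by adjusting for the selected features and ranking the others again.

Dai, Fu and Reese [5] proposed such a procedure, ITC-SIS, for case-control genotype data. In their analysis of polycystic ovary syndrome, they discarded SNPs with minor allele frequency (MAF) below 0.1 and ran two rounds, of 175 and 176 SNPs. Their theorems concern the marginal ranking, and their exact recovery theorem assumes that every non-causal SNP is uncorrelated with the response. The number of rounds needed under LD was not studied. We show that it is tied to the MAF filter, which in [5] is only a preprocessing step.

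With one SNP per round, ITC-SIS is forward regression. The general bounds on the number of steps for this and related greedy methods depend on sparse eigenvalues or a restricted condition number [6–9]. They diverge as two SNPs approach perfect LD. Bounds based on the $\ell_1$ norm of the coefficients avoid this, but give only an approximate fit [10]. Kelner et al. [11] removed the condition number for attractive and walk-summable Gaussian models. The covariance matrices considered here need not be walk-summable (Section 3.1).

Without recombination or recurrent mutation, SNPs are the edges of a tree of haplotypes, called a perfect phylogeny [12]. This model has been used for association mapping [13]. Greedy cutting of tree edges appears in phylofactorization [14], and a non-greedy segmentation method for trees is given in [15]. The closest result to ours concerns a path: in the absence of noise, binary segmentation attains its maximum at a true change point [16]. That property fails once the tree branches.

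In this article we determine how badly it can fail. We obtain a bound for all trees that contains no eigenvalue, effect size or number of SNPs, and we show that its leading constant is sharp under Hardy–Weinberg equilibrium. To our knowledge, no such bound was known for branching trees, even for haploid data with a linear response.

## 2 Methods

### 2.1 Some preliminaries

Let $Y\in\{0,1\}$ be the disease status and $X_1,\dots,X_p\in\{0,1,2\}$ the genotypes. Probabilities refer to the study distribution, with cases and controls pooled. Put $q_j=\mathbb EX_j/2$ and $\|Z\|^2=\mathbb EZ^2$.

For a set $A$ of SNPs, let $Z^A$ be the residual of $Z$ after linear regression on a constant and $X_A$. Define

$$\rho_j(A)=\frac{|\mathbb E(YX_j^A)|}{\|X_j^A\|},\qquad \gamma(A)=\max_j\rho_j(A),$$

with $\rho_j(A)=0$ when $X_j^A=0$. Up to the common factor $\mathrm{sd}(Y)$, this score is the trend correlation between $Y$ and the adjusted SNP.

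### 2.2 Iterative process

Fix batch sizes $d_1,d_2,\ldots\ge1$ and start from $A=\emptyset$. *Population ITC-SIS* proceeds as follows.

- Step 1: Compute all scores $\rho_j(A)$. Stop if none is positive.
- Step 2: In round $t$, add to $A$ the $d_t$ SNPs with the largest positive scores, or all SNPs with positive scores if there are fewer. Return to Step 1.

This is the iteration of [5], with centered columns, run until no signal remains. *Sample ITC-SIS with threshold $c$* computes scores $\hat\rho_j(A)$ from the empirical distribution and replaces "positive" by "greater than $c$".

### 2.3 Theoretical properties

Let $S$ be the set of causal SNPs and $s=|S|\ge1$. The other SNPs are called *null*. We use three conditions.

**(C1)** *Perfect phylogeny within blocks.* The SNPs are divided into blocks. In each block they are the edges of a tree whose vertices are haplotypes, and the two sides of an edge carry the two alleles of that SNP. An individual has two haplotypes in each block.

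For a set $D$ of vertices in one tree, let $N(D)$ be the number of the individual's haplotypes in $D$, and let $\nu(D)=\mathbb EN(D)/2$ be its frequency. Thus $X_j=N(W)$ for one side $W$ of edge $j$. Vertices of frequency zero are allowed, so SNPs may be in perfect LD. Deleting the causal edges divides the trees into connected *classes*.

**(C2)** *Null SNPs carry no further information.* Given $Y$ and the class of each of the individual's haplotypes, those haplotypes are independent, and each has law $\nu$ conditioned on its class.

Condition (C2) holds if haplotypes are independent in the source population, the two in a block have the same law, risk is any function of $X_S$, and sampling depends only on $Y$. It therefore allows dominance, epistasis and case-control sampling.

**(C3)** *Frequency filter.* For every $j$, $0<\alpha\le q_j\le1-\alpha$.

Let $\ell$ be the number of blocks containing a causal SNP. Let $F\in[0,1]$ satisfy

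$$\mathrm{Var}(X_j)\le2(1+F)q_j(1-q_j)\qquad(j\in S).$$

The value $F=1$ is always valid. The value $F=0$ is valid if the causal loci are in Hardy–Weinberg equilibrium in the study. Write $\beta$ for the coefficients of the linear regression of $Y$ on $X_S$. For $0\le\eta<1$, put

$$K_\eta=\frac{2(s-\ell)}{1-\eta}\sqrt{\frac{1+F}{\alpha}}+4s-3\ell .$$

**Theorem 1** *(Square-root law). Under (C1)–(C3), for any batch sizes and any rule for ties, population ITC-SIS stops after at most $K_0$ rounds. The linear regression of $Y$ on the selected SNPs then equals its linear regression on all $p$ SNPs. If $\mathrm{Cov}(X)$ is nonsingular, every causal SNP with $\beta_j\ne0$ has been selected.*

**Theorem 2** *(Sharpness). Let $s\ge2$ and $d\ge1$, and let either*

*(a) $\alpha\le1/4$ and $K=\lfloor s/2\rfloor(\lceil\alpha^{-1/2}\rceil-1)$, or*

*(b) $\alpha<8^{-6}$ and $K=\lfloor2(s-1)\alpha^{-1/2}(1-8\alpha^{1/6})\rfloor$.*

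*There is a model satisfying (C1)–(C3) with $F=0$, with risk linear in $X_S$ and $s$ nonzero effects, for which the following holds. Population ITC-SIS, with batches of size at most $d$ and ties broken by index, runs for more than $K$ rounds and still misses a causal SNP after round $K$.*

**Corollary 1** *For any constant batch size, the largest number of rounds of population ITC-SIS over models satisfying (C1)–(C3) with $F=0$ is*

$$\frac{2(s-1)}{\sqrt\alpha}\left(1+O(\alpha^{1/6})\right)\qquad\text{as }\alpha\to0,$$

*uniformly in $s\ge2$ and in the batch size.*

The tree condition cannot be relaxed by even one haplotype.

**Theorem 3** *(One recombinant suffices). For every $p\ge4$ there is a model with two causal SNPs, linear risk, random mating, nonsingular $\mathrm{Cov}(X)$ and all MAFs at least $1/5$, with the following properties. Its haplotypes form a perfect phylogeny, apart from one that arises from two others by a single crossover. Population ITC-SIS with one SNP per round selects all $p-2$ null SNPs before either causal SNP.*

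For finite samples we need one more condition. Fix $\eta\in(0,1/2]$, suppose that all batch sizes are at most $d$, and put $L=d\lfloor K_\eta\rfloor+s+2$.

**(C4)** *Identifiability.* Every principal submatrix of $\mathrm{Cov}(X)$ of order at most $L$ has eigenvalues at least $\lambda>0$, and $\min_{j\in S}|\beta_j|\ge\beta_{\min}>0$.

**Theorem 4** *(Strong screening consistency under LD). Assume (C1)–(C4), and let $0<c\le\lambda\beta_{\min}/2$ and $0<\delta\le1/2$. There is an absolute constant $C$ such that the following holds with probability at least $1-\delta$, given*

$$n\ge\frac{C L^2\log(p/\delta)}{c^2\lambda^2\min(\eta,\lambda)^2}$$

*independent observations from the study distribution. Sample ITC-SIS with threshold $c$ stops after at most $K_\eta$ rounds, at a set $A\supseteq S$. Moreover, in the least squares fit of $Y$ on $X_A$, the coefficients exceeding $\beta_{\min}/2$ in absolute value are exactly those of $S$.*

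Theorem 4 permits null SNPs to have larger marginal correlations than all causal SNPs. With the other parameters fixed, it allows $\log p=o(n)$. All proofs are in the Supplementary information.

## 3 Results

We now describe the designs behind Theorems 2 and 3. In each, haplotypes are independent and the risk is a constant plus the sum of a function $g$ over the individual's haplotypes. Rescaling $g$ does not change the ranking, so we may ignore the requirement that risk lie in $[0,1]$.

### 3.1 Design 1: two causal SNPs of equal effect

Take a star whose center has a small frequency $h>0$. Two causal edges lead to *end* haplotypes of equal frequency. Another $k$ edges, all null, lead to *leaves* of frequency $\alpha$ each. Set $g=0$ at the ends and $g=1$ elsewhere.

If $k^2\alpha<1$ and $h$ is small, all $k$ null SNPs are selected before either causal SNP. Table 1 uses the filter $\alpha=0.1$ of [5], with $k=3$, $h=0.01$ and end frequencies $0.345$.

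**Table 1** Population scores in Design 1, with one SNP per round

| Round | Squared score of best null SNP divided by that of a causal SNP | Selected |
|---|---|---|
| 1 | 1.05 | null |
| 2 | 2.17 | null |
| 3 | 7.41 | null |

If each null SNP has 176 perfect proxies, and ties are broken by index with proxies numbered consecutively, two rounds of sizes 175 and 176 select no causal SNP.

The haplotype precision matrix of the five SNPs is $\mathrm{diag}(1/q_j)+h^{-1}\mathbf 1\mathbf 1^T$. Negating its off-diagonal entries gives a matrix whose quadratic form at $\mathbf 1$ is $\sum_j1/q_j-15/h<0$. This design is therefore not walk-summable.

### 3.2 Design 2: attaining the constant

Fix $0<\varepsilon<1/8$ and $r\ge1$. Join two ends of equal frequency by a path of $r+1$ causal edges, and call its $r$ interior vertices *hubs*. Put

$$\psi(x)=\int_0^x\min\left\{\frac1\alpha,\frac{1-5\varepsilon}{u^2}\right\}du,\qquad k=\lfloor\psi(\varepsilon/r)\rfloor,\qquad M_t=\psi^{-1}(t)\quad(0\le t\le k).$$

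To each hub attach $k$ leaves by null edges, with frequencies $m_t=M_t-M_{t-1}$. For a small $\tau>0$, give each hub frequency $\tau^r$. Set $g=\tau^i$ on the $i$th hub and its leaves, and $g=0$ at the ends. All $rk$ null SNPs are then selected before any causal SNP, and $k$ is close to $2/\sqrt\alpha$ for a suitable $\varepsilon$.

### 3.3 Design 3: one recombinant haplotype

Let haplotype $u_i$ carry allele 1 exactly at SNPs $1,\dots,i$. Put $h=1/(100p)$ and assign the frequencies

$$\nu(u_0)=\tfrac14,\qquad \nu(u_1)=\dots=\nu(u_{p-3})=h,\qquad \nu(u_{p-2})=\tfrac14-(p-3)h,\qquad \nu(u_p)=\tfrac12 .$$

Place the odd-numbered SNPs to the left of the even-numbered ones on the chromosome. One crossover between $u_p$ and $u_0$ gives the haplotype $w$ carrying allele 1 exactly at the odd SNPs. Give $w$ a small frequency $\omega$, multiply the other frequencies by $1-\omega$, and let $g$ be the indicator of $w$. The number of copies of $w$ is $\pm(X_{p-1}-X_p)$, so $S=\{p-1,p\}$.

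## 4 Discussion

The square root comes from two opposing constraints. Suppose a group of haplotypes of total frequency $M$ lies between two causal SNPs. A null SNP that removes a branch of this group can outscore both only if the branch has frequency at least about $M^2$. After $t$ such rounds, $M$ is at most about $1/t$. The filter then leaves room for only about $1/(t\alpha)$ further branches, and the minimum of $t+1/(t\alpha)$ is $2/\sqrt\alpha$. The recursion for $M$ has the same form as the classical recursion for the error of greedy approximation [10]. Here it governs a haplotype frequency, which the filter forces to run out.

Larger batches do not improve the worst case, because proxies of one null SNP can fill a batch. This supports stopping when the adjusted scores become small instead of after a fixed number of rounds.

The results have several limits. Real blocks are neither independent nor entirely free of recombination, and Theorem 3 shows that an extension needs an additional assumption. The constant is proved sharp only for $F=0$, using effects of very different sizes, although Design 1 attains the right order with equal effects. We have not optimized the sample size in Theorem 4, and its thresholds depend on unknown quantities.

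Finally, the condition $\beta_j\ne0$ is needed. A lone causal SNP of frequency $1/2$ in Hardy–Weinberg equilibrium that affects only heterozygotes has zero trend correlation. Thus, contrary to a remark in [5], zero trend correlation does not imply independence.

## 5 Conclusion

On independent haplotype blocks with perfect phylogenies, population ITC-SIS needs of order $s/\sqrt\alpha$ rounds in the worst case for $s\ge2$, however strong the LD. Under Hardy–Weinberg equilibrium the sharp leading term is $2(s-1)/\sqrt\alpha$. Without the frequency filter, or with one recombinant haplotype, two causal SNPs can require arbitrarily many rounds.

## Supplementary information

### S1 Scores on a tree

Fix a selected set $A$. We use the following terms.

- A *cell* is a component left after deleting the edges of $A$. It is *live* if it contains a causal edge, and *dead* otherwise.
- A *piece* is a component left after deleting $A\cup S$. The *degree* $\Delta_B$ of a piece $B$ is the number of edges of $S\setminus A$ touching it.
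- The *core* of a live cell is the smallest subtree containing its causal edges.
- A *stem* is an edge of a live cell that is outside the core but touches it. Its *twig* is the part of the cell that it separates from the core. Each twig lies in one piece, of degree at least 1.

The complement of a cell $C$ in its tree is a disjoint union of sides of selected edges. Hence $N(C)^A=0$. If an edge $j$ divides $C$ into $C'$ and $C''$, one side of $j$ consists of $C'$ and whole cells. Therefore

$$X_j^A=\pm N(C')^A. \tag{1}$$

A piece $B$ is its cell minus the parts beyond the causal edges $e_1,\dots,e_{\Delta_B}$ touching it. Thus

$$N(B)^A=\sum_{i=1}^{\Delta_B}\pm X_{e_i}^A. \tag{2}$$

**Lemma 1** *Let $D\subseteq D'$ be subsets of one piece and $\theta=\nu(D)/\nu(D')$, with $0/0=0$. Then*

$$N(D)^A=\theta N(D')^A+\xi,\qquad\|\xi\|^2=2\nu(D')\theta(1-\theta),$$

*where $\xi$ is orthogonal to $Y$ and to $N(D')^A$.*

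*Proof.* Condition on $Y$, on the piece containing each haplotype, and on whether each haplotype lies in $D'$. This determines $X_A$ and $N(D')$. By (C2), $N(D)$ is conditionally binomial with parameters $N(D')$ and $\theta$. So $\xi=N(D)-\theta N(D')$ has conditional mean zero and the stated second moment. In particular $\xi^A=\xi$. ∎

To each edge $j$ of a live cell we assign a *leader* $j^*$. A core edge is its own leader. Any other edge is the stem of a twig or lies in one; let $B$ be the piece containing that twig. If $\Delta_B\ge2$, the leader is the stem. If $\Delta_B=1$, it is the unselected causal edge touching $B$. Every leader is its own leader.

**Lemma 2** *An edge of a dead cell has score zero. For an edge $j$ of a live cell, $X_j^A=\pm\theta X_{j^*}^A+\xi$ for some $\theta\in[0,1]$ and some $\xi$ orthogonal to $Y$ and $X_{j^*}^A$. Hence, if $X_j^A\neq0$,*

$$\rho_j(A)=\rho_{j^*}(A)\sqrt{1-\|\xi\|^2/\|X_j^A\|^2}. \tag{3}$$

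*Proof.* A dead cell $C$ is a piece with $N(C)^A=0$, so the first claim follows from (1) and Lemma 1 with $D'=C$. The second claim is trivial for a core edge. For any other edge, let $D$ be the part of the cell that $j$ separates from the core. Take $D'$ to be the twig if $\Delta_B\ge2$, and $B$ if $\Delta_B=1$. Now apply Lemma 1 with (1) and (2). ∎

When $A=S$ all cells are dead. Consequently

$$Y-\sum_{j\in S}\beta_jX_j\ \text{ is uncorrelated with every SNP.} \tag{4}$$

### S2 Counting rounds

Call a round from $A$ to $A'\supset A$ *$\eta$-admissible* if, with cells and leaders defined from $A$:

- (R1) every added edge that lies in a live cell has its leader in $A'$;
- (R2) some added edge $j$ satisfies $j=j^*$ and $\rho_j(A)\ge(1-\eta)\gamma(A)>0$.

**Proposition 1** *Under (C1)–(C3), a sequence of $\eta$-admissible rounds starting from $\emptyset$ has length at most $K_\eta$.*

*Proof.* Call a stem *original* if it is a stem for $A=\emptyset$.

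*Step 1: at most $4s-3\ell$ rounds add a core edge or a non-original stem.* Let $s_C$ be the number of causal edges in a cell $C$, and put

$$\Psi(A)=\sum_{C\text{ live}}(4s_C-3)+\#\{\text{non-original stems}\}.$$

Then $\Psi\ge0$ and $\Psi(\emptyset)=4s-3\ell$.

Add edges one at a time. An edge in a dead cell or inside a twig changes no core or stem. Adding a stem removes that stem and changes nothing else in $\Psi$.

Now add a core edge $e$, leaving $s_1$ and $s_2$ causal edges in the two new cells. In each new live cell, the old core consists of the new core and a possibly empty path to an endpoint of $e$. Only the first edge of that path can be a new stem.

If $e$ is null, both new cells are live, by minimality of the core. The sum in $\Psi$ falls by 3 and at most two stems appear. If $e$ is causal, the term $4(s_1+s_2)+1$ is replaced by at most $4(s_1+s_2)$, new stems included.

Thus $\Psi$ never increases, and it falls by at least 1 when a core edge or a non-original stem is added. Adding that edge first within its round proves the claim.

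Call the remaining rounds *pruning rounds*. In a pruning round, the edge $j$ in (R2) is an original stem, and its twig lies in a piece $B$ of degree $\Delta\ge2$.

*Step 2: this twig has frequency at least $\alpha$.* Let $W$ be the twig of $j$ for $A=\emptyset$. It is an entire side of $j$, so $\nu(W)\ge\alpha$. Cores only shrink, so $j$ was a stem at the start of every earlier round.

Suppose an edge inside $W$ was added earlier, and take the first round in which this happened. By (R1), that round added either $j$ or the only unselected causal edge touching the piece containing $j$. In both cases $j$ could never be a stem again, a contradiction. Hence the current twig is still $W$.

*Step 3: the twig is large relative to its piece.* Write $m=\nu(W)$, $M=\nu(B)$, $\theta=m/M$ and $\kappa=(1+F)/(1-\eta)^2$. Let $\sigma_i$ be the standard deviation of $X_{e_i}$. Lemma 1 with $D=W$ and $D'=B$, together with (1), (2) and (R2), gives

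$$(1-\eta)\gamma(A)\sqrt{2M\theta(1-\theta)}\le\rho_j(A)\|N(W)^A\|=\theta\,\big|\mathbb E\big(YN(B)^A\big)\big|\le\theta\,\gamma(A)\sum_{i=1}^\Delta\sigma_i .$$

Let $a_i$ be the frequency of the side of $e_i$ not containing $B$. These sides are disjoint, so $a=\sum_ia_i\le1$. By Cauchy–Schwarz and $\Delta\ge2$,

$$\Big(\sum_i\sigma_i\Big)^2\le2(1+F)\Big(\sum_i\sqrt{a_i(1-a_i)}\Big)^2\le2(1+F)\,a(\Delta-a)\le2(1+F)(\Delta-1).$$

Cancelling $\gamma(A)$ and squaring, we obtain

$$M(M-m)\le\kappa(\Delta-1)m. \tag{5}$$

*Step 4: at most $2(s-\ell)\sqrt{\kappa/\alpha}$ rounds are pruning rounds.* Put $x_0=\sqrt{\kappa\alpha}$ and

$$\varphi(x)=\begin{cases}x/\alpha,&x\le x_0,\\ 1+2\sqrt{\kappa/\alpha}-\kappa/x,&x>x_0,\end{cases}\qquad\quad\Phi(A)=\sum_{B\text{ a piece}}(\Delta_B-1)_+\,\varphi(\nu(B)).$$

The function $\varphi$ is increasing and jumps by 1 at $x_0$. Since $\kappa\ge1$, it is at most $2\sqrt{\kappa/\alpha}$ on $[0,1]$. A block with $s'\ge1$ causal edges has $s'+1$ classes, whose degrees are positive and sum to $2s'$. Hence $\Phi(\emptyset)\le2(s-\ell)\sqrt{\kappa/\alpha}$.

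Adding a causal edge only lowers degrees. Adding a null edge splits a piece into two pieces, of no greater frequency, whose degrees sum to its degree. So $\Phi$ never increases.

In a pruning round, add $j$ first. This lowers $\Phi$ by $(\Delta-1)\{\varphi(M)-\varphi(M-m)\}$, which is at least 1 in each of three cases:

- if $M\le x_0$, because $m\ge\alpha$;
- if $M-m\le x_0<M$, because of the jump;
- if $M-m>x_0$, because it equals $\kappa(\Delta-1)m/\{M(M-m)\}$ and (5) applies.

Since $\Phi\ge0$, Steps 1 and 4 give the bound $K_\eta$. ∎

### S3 Proof of Theorem 1

By Lemma 2, a SNP $j$ with positive score lies in a live cell and its leader scores at least as high. So a batch can contain $j$ and omit $j^*$ only if their scores tie. In that case (3) gives $\xi=0$, and $X_{j^*}^A$ is a multiple of $X_j^A$. Adding $j^*$ to the batch then changes neither the span of the selected SNPs nor any later score.

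After these additions every round is $0$-admissible, and Proposition 1 bounds the number of rounds. When the process stops, $Y^A$ is orthogonal to every $X_j$, so the two regressions agree. If $\mathrm{Cov}(X)$ is nonsingular, the coefficients of the full regression are unique. By (4) they are $\beta$ extended by zeros, which proves the last claim. ∎

### S4 Proofs of Theorem 2 and Corollary 1

*Step 1: a formula for the scores.* In Designs 1 and 2, genotype covariances are twice the corresponding haplotype covariances, and different blocks are independent. Regressing a function of one haplotype on the selected SNPs replaces it by its cell means. Suppose $j$ cuts a set $C'$ of frequency $x$ from a cell $C$ of frequency $T$. Writing $\bar g$ for a $\nu$-weighted mean, we get

$$\tfrac12\rho_j(A)^2=\frac{xT}{T-x}\,(\bar g_{C'}-\bar g_C)^2. \tag{6}$$

Suppose that, on $C$, $g$ is the indicator of a piece $B$ of frequency $M$. For a leaf of $B$ of frequency $m$, and for a causal edge cutting off a set of frequency $x$ disjoint from $B$, (6) equals respectively

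$$\frac{m(T-M)^2}{T(T-m)}\qquad\text{and}\qquad\frac{xM^2}{T(T-x)}. \tag{7}$$

We show that both designs have the following property.

(P) If only leaf edges have been selected in a block and a leaf remains, then some leaf edge strictly outscores all causal edges of that block.

*Step 2: Design 1.* Take $k=\lceil\alpha^{-1/2}\rceil-1$. Here $x=(T-M)/2$, and the first quantity in (7) exceeds the second exactly when $mT>M^2$. With $t$ leaves remaining, $m=\alpha$, $T=1-(k-t)\alpha$ and $M=t\alpha+h$.

At $h=0$ the condition reads $\alpha(t^2-t+k)<1$. This holds for $1\le t\le k$ because $k^2\alpha<1$. So (P) holds for small $h>0$. Also $1-k\alpha>1-\sqrt\alpha\ge2\alpha$ for $\alpha\le1/4$, so (C3) holds for small $h$.

*Step 3: Design 2.* Take $\varepsilon=\alpha^{1/6}$. The identity $\psi(M_t)-\psi(M_{t-1})=1$ implies $m_t\ge\alpha$ and $M_tM_{t-1}\le(1-5\varepsilon)m_t$. As $M_t\le\varepsilon$,

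$$M_t^2=M_tM_{t-1}+M_tm_t\le(1-4\varepsilon)m_t. \tag{8}$$

As $\tau\to0$, the frequency of each end tends to some $a\ge(1-\varepsilon)/2$. Thus (C3) holds for small $\tau$.

Consider any state in (P). Let $i$ be the first hub with a remaining leaf, let $B$ be its piece, and let $t$ be the largest index among its remaining leaves. Divide $g$ by $\tau^i$ and let $\tau\to0$. Each earlier hub contributes at most $\tau^{1-i}\tau^r\to0$ to the weighted sums in (6), and on later classes $g/\tau^i\to0$. So the rescaled quantities (6) converge to those in (7), with

$$m=m_t,\qquad M\le M_t,\qquad T-M\ge2a,\qquad T-x\ge a,\qquad x\le1-a.$$

By (8), the limiting ratio of the leaf's squared score to that of any causal edge is at least

$$\frac{4a^3}{1-a}\cdot\frac{m_t}{M_t^2}\ge\frac{(1-\varepsilon)^3}{(1+\varepsilon)(1-4\varepsilon)}>1.$$

There are finitely many states, so (P) holds for small $\tau$.

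*Step 4: combining blocks.* For (a), take $\lfloor s/2\rfloor$ copies of Design 1. If $s$ is odd, add a block consisting of one causal SNP of frequency $1/2$. There are $K$ leaves in total.

For (b), put $R=\lceil1/\varepsilon\rceil$ and $\ell=\max\{1,\lfloor s/R\rfloor\}$. Divide the causal SNPs among $\ell$ blocks of Design 2, each receiving between 2 and $2R-1$. Each block has $r\le2/\varepsilon$ hubs, and there are $s-\ell\ge(1-\varepsilon)(s-1)$ hubs in all. Direct integration gives $\psi(x)\ge2\sqrt{(1-5\varepsilon)/\alpha}-1/x$ for all $x>0$. Since $\alpha^{-1/2}=\varepsilon^{-3}$, each hub has at least

$$2\varepsilon^{-3}(1-5\varepsilon)-2\varepsilon^{-2}-1\ge2\alpha^{-1/2}(1-7\varepsilon)$$

leaves. So there are at least $K$ leaves in total.

*Step 5: batches.* Replace each leaf SNP by $d$ identical, consecutively numbered copies. This subdivides its edge by vertices of frequency zero, so (C1)–(C3) still hold.

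The copies of a leaf SNP are consecutive in the ranking, so each round cuts off at most one leaf. By (P), no causal SNP of a block enters a batch while that block has a leaf left. Hence a causal SNP is missing after $K$ rounds. It has a nonzero effect and is outside the span of the other SNPs, because all vertices had positive frequency before subdivision. The process has therefore not stopped.

Corollary 1 follows from part (b), Theorem 1 and the inequality $4s-3\le5(s-1)$ for $s\ge2$. ∎

### S5 Proof of Theorem 3

In Design 3, let $H_j$ be the allele indicator of SNP $j$ on one haplotype. For small $\omega>0$, all MAFs exceed $1/5$. The functions $1,H_1,\dots,H_p$ span all functions on the $p+1$ haplotypes, so $\mathrm{Cov}(X)$ is nonsingular.

Let $A$ be a proper subset of the null SNPs $\{1,\dots,p-2\}$. As $g$ is the indicator of $w$, the scores are a common positive multiple of

$$R_j=|H_j^A(w)|\big/\|H_j^A\|,\qquad j\notin A.$$

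The Gram matrix of $1,H_A,H_j$ remains nonsingular at $\omega=0$, so $R_j$ is continuous there. It suffices to show that, at $\omega=0$, some null SNP strictly beats both causal SNPs.

If $A=\emptyset$, both causal SNPs have $R_j=1$, while $R_2=\sqrt{q_2/(1-q_2)}>1$.

Otherwise let $b=\max A$, and note that $q_b\ge0.74$. The regression of either causal indicator on the selected SNPs is $H_b/(2q_b)$. Its residual at $w$ is at most 1 in absolute value, and its squared norm is $\frac12\{1-1/(2q_b)\}>1/7$. So both causal SNPs have $R_j<\sqrt7$.

Choose $a\in A$ and a null $j\notin A$ with $|j-a|=1$. At $\omega=0$, the indicators $H_j$ and $H_a$ differ on one haplotype, of frequency $h$. Hence $\|H_j^A\|\le\sqrt h$. The cell containing that haplotype includes both endpoints of edge $j$, so its frequency is at least $2h$. The regression of $H_j$ is therefore

$$H_a+\theta(H'-H_a),\qquad 0\le\theta\le\tfrac12,$$

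where $H'$ is the next selected indicator on the other side of $j$, or a constant 0 or 1 if there is none. Since $j$ and $a$ have opposite parity, $|H_j(w)-H_a(w)|=1$. Thus $|H_j^A(w)|\ge1/2$ and $R_j\ge1/(2\sqrt h)\ge10$.

There are finitely many sets $A$, so one small $\omega>0$ works for all of them. ∎

### S6 Proof of Theorem 4

Write $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ for population and sample covariance, and let $\|\cdot\|$ and $\|\cdot\|_n$ now denote the corresponding standard deviations. Put $f=\sum_{j\in S}\beta_jX_j$. Since $\|X_j\|\le1$ and $\|f\|\le\|Y\|\le1/2$, we have $\lambda\le1$ and $c\le1/4$. Set

$$\varepsilon_0=c\min(\eta,\lambda)/8,\qquad z=\varepsilon_0/5\le1/4.$$

*Step 1: uniform accuracy of the scores.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every entry of the sample covariance matrix of $(X,Y)$ is within $\lambda z/L$ of its population value. We work on this event. If $u,v$ are linear combinations of a common set of at most $L$ SNPs, (C4) gives

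$$|\langle u,v\rangle_n-\langle u,v\rangle|\le z\|u\|\|v\|,\qquad|\langle Y,u\rangle_n-\langle Y,u\rangle|\le z\|u\|. \tag{9}$$

Let $|A|\le d\lfloor K_\eta\rfloor$ and $j\notin A$. Put $u=X_j^A/\|X_j^A\|$, and let $v$ be the sample regression of $u$ on $X_A$. Then $\rho_j=|\langle Y,u\rangle|$ and $\hat\rho_j=|\langle Y,u-v\rangle_n|/\|u-v\|_n$.

As $\langle u,v\rangle=0$, (9) gives $(1-z)\|v\|^2\le\|v\|_n^2=\langle u,v\rangle_n\le z\|v\|$. So $\|v\|\le2z$, and

$$\big|\|u-v\|_n^2-1\big|\le\tfrac32z,\qquad|\langle Y,u-v\rangle_n-\langle Y,u\rangle|\le\tfrac52z.$$

With $\rho_j\le1/2$, this yields $|\hat\rho_j(A)-\rho_j(A)|\le5z=\varepsilon_0$.

*Step 2: the rounds are admissible.* A SNP $j$ selected from such an $A$ has $\rho_j>c/2$, so it lies in a live cell. Suppose $j\ne j^*$. The variable $\xi$ in Lemma 2 is a combination of $X_j$, $X_{j^*}$ and $X_A$ with coefficient 1 on $X_j$, so $\|\xi\|^2\ge\lambda$. By (3),

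$$\rho_{j^*}-\rho_j\ge\lambda\rho_{j^*}/2>\lambda c/4\ge2\varepsilon_0.$$

Hence $\hat\rho_{j^*}>\hat\rho_j$. This proves (R1) and shows that the top-ranked SNP is its own leader. Its population score is at least $\gamma(A)-2\varepsilon_0\ge(1-\eta)\gamma(A)$, which proves (R2).

Thus each of the first $\lfloor K_\eta\rfloor+1$ rounds is admissible if it occurs. By Proposition 1, at most $\lfloor K_\eta\rfloor$ occur.

*Step 3: no causal SNP is missed.* If $S\not\subseteq A$, then (C4) and (4) give

$$\lambda\sum_{j\in S\setminus A}\beta_j^2\le\|f^A\|^2=\sum_{j\in S\setminus A}\beta_j\langle Y,X_j^A\rangle\le\frac{\gamma(A)}{\beta_{\min}}\sum_{j\in S\setminus A}\beta_j^2 .$$

So $\gamma(A)\ge\lambda\beta_{\min}\ge2c$. Some sample score then exceeds $c$, and the process does not stop at $A$.

*Step 4: pruning.* Let $\hat f$ be the least squares fit on the final set $A\supseteq S$, and put $v=\hat f-f$. By (4) and (9),

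$$(1-z)\|v\|^2\le\|v\|_n^2=\langle Y-f,v\rangle_n\le\tfrac32z\|v\|.$$

Hence $\|v\|\le2z$. Every fitted coefficient is therefore within $2z/\sqrt\lambda<\beta_{\min}/2$ of its population value, which is $\beta_j$ on $S$ and zero elsewhere. ∎

## Abbreviations

GWAS: Genome-wide association study; ITC-SIS: Iterative trend correlation based sure independence screening; LD: Linkage disequilibrium; MAF: Minor allele frequency; SNP: Single nucleotide polymorphism

## References

1. Dickson SP, Wang K, Krantz I, Hakonarson H, Goldstein DB. Rare variants create synthetic genome-wide associations. PLoS Biol. 2010;8(1):e1000294.
2. Asimit JL, et al. Stochastic search and joint fine-mapping increases accuracy and identifies previously unreported associations in immune-mediated diseases. Nat Commun. 2019;10:3216.
3. Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B. 2008;70(5):849–911.
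4. Zhong W, Zhu L. An iterative approach to distance correlation-based sure independence screening. J Stat Comput Simul. 2015;85(11):2331–45.
5. Dai X, Fu G, Reese R. Detecting PCOS susceptibility loci from genome-wide association studies via iterative trend correlation based feature screening. BMC Bioinformatics. 2020. doi:10.1186/s12859-020-3492-z.
6. Wang H. Forward regression for ultra-high dimensional variable screening. J Am Stat Assoc. 2009;104(488):1512–24.
7. Zhang T. Sparse recovery with orthogonal matching pursuit under RIP. IEEE Trans Inf Theory. 2011;57(9):6215–21.
8. Kozbur D. Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000. 2017.
9. Axiotis K, Sviridenko M. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571. 2020.
10. Barron AR, Cohen A, Dahmen W, DeVore RA. Approximation and learning by greedy algorithms. Ann Stat. 2008;36(1):64–94.
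11. Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282. 2019.
12. Gusfield D. Efficient algorithms for inferring evolutionary trees. Networks. 1991;21(1):19–28.
13. Tachmazidou I, Verzilli CJ, De Iorio M. Genetic association mapping via evolution-based clustering of haplotypes. PLoS Genet. 2007;3(7):e111.
14. Washburne AD, et al. Phylogenetic factorization of compositional data yields lineage-level associations in microbiome datasets. PeerJ. 2017;5:e2969.
15. Behr M, Ansari MA, Munk A, Holmes C. Testing for dependence on tree structures. Proc Natl Acad Sci USA. 2020;117(18):9787–92.
16. Venkatraman ES. Consistency results in multiple change-point problems. PhD thesis, Stanford University; 1992.
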